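# THE DETERMINISTIC PARALLEL COMPLEXITY OF THE ORDINARY DUAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A finite ordinary (Lagrangian) dual function of $m$ multipliers is to be maximized to accuracy $\varepsilon$ over a convex body on which it varies by at most 1. The method is deterministic and learns about the problem only through $K$ simultaneous Lagrangian minimizations per round. For $K\le 2^m$ and $\varepsilon\le(2m)^{-3}$, the optimal worst-case number of rounds is shown to be, within absolute constant factors,
$$\min\{m,\ (m/\ln K)^2\}\,\ln(1/\varepsilon).$$
In particular, $e^{\sqrt m}$ processors gain only a constant factor over one. This settles Nemirovski's problem on parallel nonsmooth convex optimization for deterministic methods in this range of accuracy.

**Keywords:** Lagrangian duality, parallel complexity, cutting planes, Gaussian concentration, floating bodies.

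## 1. Introduction

Peterson [18] characterized the ordinary dual problem, under mild convexity and regularity hypotheses, as a projection of the geometric dual problem. He argued that the projection usually destroys explicit formulas. One is then left to maximize a function whose every value costs a Lagrangian minimization. The present paper determines how many successive rounds of such minimizations a deterministic method needs when many can be performed at once.

For general convex functions this question was raised by Nemirovski [16]. With one processor and high accuracy the answer is of order $m\ln(1/\varepsilon)$ [17]. With $K\le2^m$ processors, Nemirovski obtained a lower bound of order $(m/\ln(2Km))^{1/3}\ln(1/\varepsilon)$ on the cube. Balkanski and Singer [1] and Diakonikolas and Guzmán [6] gave related bounds for randomized methods. For polynomial $K$, Bubeck, Jiang, Lee, Li and Sidford [4] raised the exponent of $m$ from $1/3$ to $1/2$, up to logarithmic factors. The parallel speedups in [4,5,7] all use randomized smoothing.

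Throughout, let
$$\ell\triangleq\max\{\sqrt m,\ln K\},\qquad m_K\triangleq m^2/\ell^2 .$$
We prove that the deterministic complexity is of order $m_K\ln(1/\varepsilon)$ on every convex body, provided that $K\le2^m$ and $\varepsilon\le(2m)^{-3}$. The lower bound reaches the exponent 1 with no logarithmic loss. The upper bound shows that a speedup really does begin at $\ln K\approx\sqrt m$. Only rounds are counted, and no claim is made about arithmetic cost or about lower bounds for randomized methods.

The closest precedent for the threshold $e^{\sqrt m}$ is Matoušek's lower bound for weak $\varepsilon$-nets [13], which can be read as a statement about one round of a feasibility problem. Here the values of a single convex function must remain consistent through many rounds. We arrange this by drawing each reply from a cap of very small Gaussian measure and excluding that cap from later use.

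The freezing of constraints in section 3 is borrowed from Lovett and Meka [12], and the restarts in section 4 follow the classical pattern of [17]. Section 5 uses floating bodies [2] and their approximation by polytopes through $\varepsilon$-nets [15].

## 2. The ordinary dual problem

Consider the minimization of $g_0(x)$ over a set $C$, subject to $g_i(x)\le0$ for $i=1,\dots,m$. Its ordinary dual function is
$$H_o(\lambda)\triangleq\min_{x\in C}\Big[g_0(x)+\sum_i\lambda_ig_i(x)\Big].$$
We assume that the minimum is attained for every $\lambda$ in Euclidean space $E_m$, as it is when $C$ is compact and the data are continuous. Then $f\triangleq-H_o$ is finite and convex. A Lagrangian minimizer $x$ supplies both $f(\lambda)$ and the subgradient $-(g_1(x),\dots,g_m(x))$.

Let $G\subset E_m$ be a known convex body of admissible multipliers. Our results are affinely invariant, so $G$ may be placed in the nonnegative orthant.

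**PROBLEM $B_o(G,\varepsilon)$.** *Given a finite convex $f$ on $E_m$ with $\max_Gf-\min_Gf\le1$, find an "$\varepsilon$-optimal" vector, that is, a $\lambda\in G$ with $f(\lambda)\le\min_Gf+\varepsilon$.*

**DEFINITION.** A *$K$-method* is a deterministic rule that, in each round, selects between 1 and $K$ *trials* in $E_m$ on the basis of the earlier replies. The reply to a trial is the value of $f$ and a subgradient there. The *complexity* $R(G,K,\varepsilon)$ is the least $T$ such that some $K$-method always makes an $\varepsilon$-optimal trial within $T$ rounds.

Allowing a final answer that is not a trial would save at most one round.

In the lower bounds, the reply may be the whole *germ* of $f$ at the trial, which determines all subgradients and all other local information. The hard functions will be polyhedral. Each is therefore the negative of the ordinary dual function of a linear program (see section 7).

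## 3. The key construction

**DEFINITION.** For given $m$ and $K$, the triple $(T,\delta,\rho)$ is *attainable* if, for every $K$-method that receives germs, there is a function $f$ such that

(i) $f$ is the maximum of finitely many affine functions whose gradients have norm at most 1, and $f(0)\le\rho$;

(ii) $f\ge0$ at every trial made on $f$ in the first $T$ rounds;

(iii) $f(z)\le-\delta$ for some $z$ with $|z|\le\rho$.

Attainability persists when $\delta$ is decreased or $\rho$ is increased.

**PROPOSITION I.** *If $\tau$ and $J$ are integers with $1\le\tau\le10^{-8}m_K$ and $1\le J\le\sqrt m/2$, then*
$$\Big(\tau J,\ \frac{2^{-J}}{24\sqrt\tau},\ 1\Big)$$
*is attainable, with at most $K\tau J$ affine functions.*

The proof occupies the rest of this section. It uses two facts about the standard Gaussian measure $\gamma$ on $E_m$.

(A) If $A$ is closed and convex and $\gamma(A)>0$, then $\int\exp(\operatorname{dist}(v,A)^2/4)\,d\gamma(v)\le1/\gamma(A)$ (Maurey [14]).

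(B) If $A$ and $B$ are closed, convex and symmetric about 0, then $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ (Royen [20]).

The integrand in (A) is convex. By Jensen's inequality, the same bound $1/\gamma(A)$ holds when the integral is taken against the standard Gaussian measure of any subspace.

Put $T=\tau J$ and $p=e^{-4\ell}$. The hypotheses imply
$$m\ge10^8,\qquad \tau\le10^{-8}m,\qquad \ell\le10^{-4}m,\qquad KT\le e^{2\ell}.$$
Divide the rounds into consecutive blocks $0,\dots,J-1$ of length $\tau$, and let $c_k=2^{-j}$ when round $k$ lies in block $j$.

After seeing the trials of round $k$, we shall choose a vector $v_k$. These vectors will satisfy $m/2\le|v_k|^2\le2m$, and those of a single block will be mutually orthogonal. Define
$$z_0=0,\qquad z_k=z_{k-1}-c_kv_k .$$
Summing block by block gives $|z_k|\le3\sqrt{m\tau}$. A multiple of $z_T$ will serve as the vector in (iii).

Suppose that rounds $1,\dots,k-1$ are complete and that round $k$ lies in block $j$. The gradients introduced in round $k$ will be taken, up to scale, from the symmetric convex set
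$$S_k\triangleq\{a\mid |\langle a,z_{i-1}\rangle|\le c_im/32\ \text{ for } i=1,\dots,k\}.$$

**Lemma A.** $\gamma(S_k)\ge e^{-\ell}$.

*Proof.* For each block $h\le j$, let $Q_h$ consist of those $a$ for which every partial sum of the sequence $\langle a,v_i\rangle$, with $i<k$ running through block $h$, has absolute value at most $m/256$. Under $\gamma$ these terms are independent, with total variance at most $2m\tau$. Kolmogorov's maximal inequality therefore gives $\gamma(Q_h)\ge1/2$.

Let $Q=\{a\mid|\langle a,z_{k-1}\rangle|\le c_km/64\}$. Since $|z_{k-1}|\le m/64$, its measure is at least $c_k/2=2^{-j-1}$.

Suppose that $a$ belongs to $Q$ and to every $Q_h$, and let $i\le k$. In $\langle a,z_{k-1}-z_{i-1}\rangle$, the block containing $i$ contributes at most $2c_im/256$ in absolute value. The later blocks together contribute at most $c_im/256$. Hence
$$|\langle a,z_{i-1}\rangle|\le c_km/64+3c_im/256\le c_im/32,$$
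so $a\in S_k$. By (B), $\gamma(S_k)\ge4^{-j-1}\ge4^{-J}\ge e^{-\ell}$. q.e.d.

*The caps.* Every trial $\lambda$ will receive a threshold $\varphi_\lambda\ge0$. A repeated vector counts as a new trial. The gradients still available in round $k$ form the closed convex set
$$\Omega_k\triangleq\{a\in S_k\mid\langle a,\mu\rangle\le\varphi_\mu\text{ for every trial }\mu\text{ of an earlier round}\}.$$

**Lemma B.** *For each trial $\lambda$ of round $k$ there is a $\varphi_\lambda\ge0$ such that the cap*
$$A_\lambda\triangleq\{a\in\Omega_k\mid\langle a,\lambda\rangle\ge\varphi_\lambda\}$$
*has measure at least $p$, while $\{a\in\Omega_k\mid\langle a,\lambda\rangle>\varphi_\lambda\}$ has measure at most $p$.*

*Proof.* Let $a\in S_k\setminus\Omega_k$, and let $i$ be the first round containing a trial whose threshold $a$ exceeds. Since $S_k\subseteq S_i$, we have $a\in\Omega_i$. The lemma for the earlier rounds thus gives $\gamma(S_k\setminus\Omega_k)\le(k-1)Kp$. By the symmetry of $S_k$,
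$$\gamma\{a\in\Omega_k\mid\langle a,\lambda\rangle\ge0\}\ \ge\ \tfrac12e^{-\ell}-(k-1)Kp\ \ge\ p .$$
Take for $\varphi_\lambda$ the largest threshold whose cap has measure at least $p$. q.e.d.

*The common direction.* We next find one vector that is close to all the caps of the round and interferes little with the earlier vectors.

For a round $i$ in an earlier block $j-r$, put $\theta_i=(3/2)^rm/192$. Define the quadratic form
$$q_j(v)\triangleq\sum_{i\text{ in blocks before }j}\langle v_i,v\rangle^2/\theta_i^2 .$$
Let $s_k$ be the sum of the vectors already chosen in block $j$. Call an index $i$ of an earlier block *frozen* if $|\langle v_i,s_k\rangle|\ge\theta_i$. Let $V_k$ be the subspace of vectors that are orthogonal to the vectors already chosen in block $j$, orthogonal to every frozen $v_i$, and $q_j$-orthogonal to $s_k$.

Call $v\in V_k$ *acceptable* if

(a) $m/2\le|v|^2\le2m$;

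(b) $q_j(v)\le1$;

(c) both $v$ and $-v$ lie within distance $5\sqrt\ell$ of every cap of round $k$.

Each $v_k$ will be acceptable.

**Lemma C.** *A standard Gaussian vector of $V_k$ is acceptable with probability at least $1/2$. Conditioned on being acceptable, it satisfies $\mathbb E\exp\langle u,v\rangle\le\exp|u|^2$ for every $u\in E_m$.*

*Proof.* By (b) and $q_j$-orthogonality in the earlier rounds of the block, $q_j(s_k)\le\tau$. Hence at most $\tau$ indices are frozen, and $\dim V_k\ge m-2\tau$. Chebyshev's inequality shows that (a) fails with probability at most $1/10$.

The same bound for (b) follows from Markov's inequality, because
$$\mathbb E\,q_j(v)\le2m\tau(192/m)^2\sum_{r\ge1}(4/9)^r<1/10 .$$
By (A), condition (c) fails with probability at most $2Kp^{-1}e^{-25\ell/4}<1/10$.

Finally, the acceptable set is symmetric. The conditional mean of $\exp\langle u,v\rangle$ therefore equals that of $\cosh\langle u,v\rangle$. Since $\cosh\ge1$, this mean is at most $1+2(e^{|u|^2/2}-1)\le e^{|u|^2}$. q.e.d.

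Once $v_k$ is selected, let $a_\lambda$ be the point of $A_\lambda$ nearest to $v_k$, for each trial $\lambda$ of round $k$. Put $e_\lambda=a_\lambda-v_k$, so that $|e_\lambda|\le5\sqrt\ell$.

It remains to say which acceptable vector is selected. Give a trial $\mu$ of round $i$, after any round $k\ge i$, the weight
$$\exp\Big(t_i\langle e_\mu,z_k-z_i\rangle+25\ell\,t_i^2\sum_{k<h\le T}c_h^2\Big),\qquad t_i\triangleq\frac{128\ell}{c_im}.$$
By Lemma C, a random acceptable $v_k$ does not increase the expected weight of any earlier trial. We select an acceptable $v_k$ that does not increase the total weight of the earlier trials.

*The replies.* Let $\delta=2^{-J}/(24\sqrt\tau)$ and
$$f_k(w)\triangleq\max\Big\{\frac{\langle a_\mu,w\rangle}{2\sqrt m}+\Big(1-\frac iT\Big)\delta\ \Big|\ \mu\text{ a trial of a round }i\le k\Big\}.$$
Answer the trials of round $k$ with the germs of $f_k$. This completes the round.

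**Lemma D.** *For every trial $\lambda$ of round $k$, $\ \langle a_\lambda,z_T\rangle\le-c_km/4$.*

*Proof.* Write
$$\langle a_\lambda,z_T\rangle=\langle a_\lambda,z_{k-1}\rangle-c_k\langle a_\lambda,v_k\rangle+\langle v_k,z_T-z_k\rangle+\langle e_\lambda,z_T-z_k\rangle .$$
The first term is at most $c_km/32$, because $a_\lambda\in S_k$. For the second term,
$$\langle a_\lambda,v_k\rangle\ge m/2-5\sqrt{2\ell m}\ge3m/8 .$$

In the third term, the later vectors of the same block contribute nothing. Consider the block that comes $r$ places later, in which $\theta_k=(3/2)^rm/192$. By (b), the inner product of $v_k$ with the running sum of that block changes by at most $\theta_k$ per round. It stops changing once its absolute value reaches $\theta_k$. The third term is therefore at most
$$\sum_{r\ge1}2^{-r}c_k\cdot2(3/2)^r\frac m{192}=\frac{c_km}{32}.$$

For the fourth term, note that $\sum_{h>i}c_h^2\le\frac43\tau c_i^2$. Each weight thus starts at no more than
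$$\exp\big(\tfrac{100}3\cdot128^2\,\ell^3\tau/m^2\big)\le e^\ell .$$
The final total weight is at most $KTe^\ell\le e^{3\ell}$. Hence the fourth term is at most $3\ell/t_k\le c_km/32$.

Adding the four bounds proves the lemma. q.e.d.

*Proof of Proposition I.* Take $f=f_T$. Since $|a_\lambda|\le\sqrt{2m}+5\sqrt\ell\le2\sqrt m$, condition (i) holds.

If $\lambda$ is a trial of round $k$ and $\mu$ is a trial of a later round, then
$$\langle a_\mu,\lambda\rangle\le\varphi_\lambda\le\langle a_\lambda,\lambda\rangle .$$
The affine function belonging to $\mu$ also has a strictly smaller constant term. Consequently $f$ and $f_k$ agree near $\lambda$. All the replies were therefore correct for $f$, and the method makes exactly these trials when it is run on $f$.

Condition (ii) follows from $\varphi_\lambda\ge0$. For (iii), let $z=z_T/(3\sqrt{m\tau})$. Lemma D and $c_k\ge2^{1-J}$ give $f(z)\le-2\delta+\delta=-\delta$. q.e.d.

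## 4. The passage to high accuracy

The next lemma removes the restriction on the number of blocks.

**Lemma E.** *If $(T,\delta,1)$ and $(T',\delta',2)$ are attainable, with $0<\delta,\delta'\le1$, then so is*
$$\big(T+T',\ \delta^2\delta'/(128\sqrt m),\ 2\big).$$

*Proof.* Fix a $K$-method. Running it on
$$F_1(w)=\max\{f_1(w),\ \|w\|_\infty-3\}+\delta/2$$
defines a $K$-method for $f_1$. Choose $f_1$ and $z$ for the latter method from the first hypothesis.

Put $r=\delta/8$ and $\beta=\delta/(16\sqrt m)$. For any $f_2$ satisfying (i) with $\rho=2$, let
$$F_2(w)=\beta r\,f_2((w-z)/r),\qquad F=\max\{F_1,F_2\}.$$
At a trial $\lambda$ of the first $T$ rounds,
$$F_2(\lambda)\le\beta(|\lambda|+2)\le\frac\delta{16}(\|\lambda\|_\infty+2)<\frac\delta2+\max\{0,\|\lambda\|_\infty-3\}\le F_1(\lambda).$$
So the first $T$ rounds are the same for $F$ as for $F_1$. The next $T'$ rounds define a $K$-method for $f_2$, and we choose $f_2$ and $z'$ for it from the second hypothesis.

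Then $F$ satisfies (i) and (ii) with $\rho=2$. The vector $z+rz'$ has norm at most 2, and there $F_1\le-\delta/4$ and $F_2\le-\beta r\delta'$. This gives (iii). q.e.d.

Proposition I is vacuous when $m_K<10^8$. An elementary argument covers that case.

**Lemma F.** *If $K\le2^m$, then $(T,\,48^{-T}/\sqrt m,\,1)$ is attainable for every $T\ge1$.*

*Proof.* Let $z_0=0$ and $r_k=12^{-k}/\sqrt m$. In round $k$, choose $z_k$ so that $\|z_k-z_{k-1}\|_\infty\le6r_k$ and $\|\lambda-z_k\|_\infty\ge2r_k$ for every trial $\lambda$ of the round. This is possible by a comparison of volumes, since $K3^{-m}<1$. Reply with the germs of
$$f_k(w)=\max_{1\le i\le k}4^{-i}\big(\|w-z_i\|_\infty-r_i\big)-48^{-T}/\sqrt m .$$

For $i>k$ we have $\|z_i-z_k\|_\infty\le r_k$. At a trial $\lambda$ of round $k$, put $d=\|\lambda-z_k\|_\infty$. The $k$-th term of the maximum is at least $4^{-k}d/2\ge48^{-k}/\sqrt m$, while every later term is at most $4^{-k}\cdot3d/8$. Thus the replies are correct for $f_T$, and (ii) holds. Condition (i) is immediate, and (iii) holds at $z_T$. q.e.d.

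## 5. The matching method

For a convex body $P$, the *depth* of a point $w$ is the least fraction of $\operatorname{vol}P$ that lies in a closed halfspace containing $w$. The *floating body* $D_t(P)$ is the set of points of depth at least $e^{-t}$. It is contained in $P$.

We need the following facts, in which $C$ denotes an absolute constant.

(C) The centroid of $P$ has depth at least $1/e$ (Grünbaum [8]).

(D) Depth is a log-concave function. Indeed, the fraction of $P$ in $\{w'\mid\langle u,w'-w\rangle\ge0\}$ is log-concave in $w$ for each $u$ (Prékopa [19]), and depth is the infimum of these functions.

(E) Suppose that a semialgebraic family of sets has VC-dimension at most $\nu$, where $\nu\ge1$, and let $0<\alpha\le1/2$. For any probability measure there are at most $C\nu\alpha^{-1}\ln(1/\alpha)$ points that meet every member of measure at least $\alpha$. They may be chosen in any set of full measure [3,9].

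(F) Halfspaces in $E_m$ have VC-dimension $m+1$. Convex hulls of $M\ge2$ points in $E_m$ have VC-dimension at most $Cm^2M\ln M$ (Kupavskii [10]).

**Lemma G.** *If $1<t\le t'$, then*
$$\operatorname{vol}D_{t'}(P)\le\Big(\frac{t'-1}{t-1}\Big)^m\operatorname{vol}D_t(P).\tag{1}$$
*If $1<t\le m+1$, then*
$$\operatorname{vol}D_t(P)\ge\Big(\frac{t-1}{2m}\Big)^m\operatorname{vol}P.\tag{2}$$
*Moreover, for $t>1$ the set $D_t(P)$ lies in the convex hull of at most $Cmte^t$ interior points of $P$.*

*Proof.* Place the centroid at 0. By (C) and (D), $\frac{t-1}{t'-1}D_{t'}(P)\subseteq D_t(P)$, which gives (1).

For (2), let $\alpha=(t-1)/(2m)$ and $w\in P$. The point $\alpha w$ is the centroid of $\alpha w+(1-\alpha)P\subseteq P$. Its depth is therefore at least $(1-\alpha)^m/e\ge e^{-t}$. Thus $\alpha P\subseteq D_t(P)$.

Finally, use (E) to choose interior points that meet every closed halfspace holding a fraction $e^{-t}$ or more of $P$. No point of $D_t(P)$ can be strictly separated from their convex hull. q.e.d.

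**PROPOSITION II.** *If $K\le2^m$ and $0<\varepsilon\le1/2$, then $R(G,K,\varepsilon)\le Cm_K\ln(1/\varepsilon)$ for every convex body $G$.*

*Proof.* Let $P_0=G$. In round $k$ the trials are taken from $P_{k-1}$. The body $P_k$ is obtained by imposing the cut $\langle s,w-\lambda\rangle\le0$ for each trial $\lambda$ and its reported subgradient $s$.

Suppose that no trial of the first $T$ rounds is $\varepsilon$-optimal. Then every reported subgradient is nonzero, so no trial of round $k$ is interior to $P_k$. Also, if $\lambda^*$ minimizes $f$ on $G$, then $\lambda^*+\varepsilon(G-\lambda^*)$ consists of $\varepsilon$-optimal vectors and survives every cut. Hence
$$\ln(\operatorname{vol}P_0/\operatorname{vol}P_T)\le m\ln(1/\varepsilon).\tag{3}$$

Let $C_1$ be a large absolute constant. If $\ln K\le C_1\sqrt m$, try only the centroid in each round. Then (C) and (3) give $T\le Cm\ln(1/\varepsilon)$, which suffices.

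Otherwise put $L=\frac13\ln K$ and $M=\lceil CmLe^L\rceil$. Note that $\sqrt m\le L\le m/2$. Given $P=P_{k-1}$, choose trials in $D_L(P)$ that meet every convex hull of $M$ points covering a fraction $e^{-L}$ or more of $D_L(P)$. By (E) and (F), this takes $O(m^3L^3e^{2L})$ trials. That number is at most $e^{3L}=K$ when $C_1$ is large enough.

Write $P'=P_k$, $t=\ln(\operatorname{vol}P/\operatorname{vol}P')$ and $u=t/(L-1)$. We claim that
$$\operatorname{vol}D_L(P')\le e^{2mu-L}\operatorname{vol}D_L(P).\tag{4}$$

First suppose that $u\le1/2$. The definition of depth gives $D_{L-t}(P')\subseteq D_L(P)$. By Lemma G, $D_{L-t}(P')$ also lies in the convex hull of $M$ interior points of $P'$. That hull contains no trial of the round, so
$$\operatorname{vol}D_{L-t}(P')\le e^{-L}\operatorname{vol}D_L(P).$$
Now (1) and $(1-u)^{-m}\le e^{2mu}$ give (4).

If $u>1/2$, use instead the inclusion $D_L(P')\subseteq D_{L+t}(P)$. By (1), the latter set has volume at most $e^{mu}\operatorname{vol}D_L(P)$. Since $mu\ge L$, inequality (4) follows again.

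Multiply (4) over the $T$ rounds, and apply (2) to $P_T$. Together with (3), this yields
$$LT\le\Big(\frac{2m}{L-1}+1\Big)m\ln\frac1\varepsilon+m\ln\frac{2m}{L-1}.$$
Therefore $T\le C(m/L)^2\ln(1/\varepsilon)$. q.e.d.

## 6. The main consequences

**THEOREM.** *There are absolute constants $c,C>0$ such that, for every convex body $G\subset E_m$, every $K$ with $1\le K\le2^m$, and every $\varepsilon$ with $0<\varepsilon\le(2m)^{-3}$,*
$$c\,m_K\ln(1/\varepsilon)\ \le\ R(G,K,\varepsilon)\ \le\ C\,m_K\ln(1/\varepsilon).$$
*The lower bound holds even if the method receives germs and $f$ is a maximum of $O(Km\ln(1/\varepsilon))$ affine functions.*

*Proof.* The upper bound is Proposition II.

For the lower bound, John's theorem allows an affine change of variables after which $G$ lies between the balls of radii $2$ and $2m$ about 0. If $f$ satisfies (i), then $f/(4m)$ varies by at most 1 on $G$. Consequently,
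$$R(G,K,\varepsilon)>T\quad\text{whenever }(T,\delta,2)\text{ is attainable and }\delta>4m\varepsilon.\tag{5}$$

Suppose that $m_K\ge10^8$. Take $\tau=\lfloor10^{-8}m_K\rfloor$ and $J=\lfloor\log_2m\rfloor$. By Proposition I, $(\tau J,\,128m^{-3/2},\,1)$ is attainable. Repeated use of Lemma E shows that
$$(n\tau J,\ 128m^{5/2-4n},\ 2)$$
is attainable for every $n\ge1$, with at most $n(K\tau J+2m)$ affine functions.

Let $n$ be the largest integer with $m^{1-4n}\ge\varepsilon$. Then $n\ge1$ and $3n\ln m\le\ln(1/\varepsilon)\le7n\ln m$. By (5),
$$R(G,K,\varepsilon)>n\tau J\ge\tfrac17\tau\ln(1/\varepsilon).$$

Suppose instead that $m_K<10^8$. The hypothesis on $\varepsilon$ gives $4m^{3/2}\le\varepsilon^{-2/3}$. By Lemma F and (5), $R(G,K,\varepsilon)>T$ whenever $48^{-T}>\varepsilon^{1/3}$. Hence $R(G,K,\varepsilon)\ge\ln(1/\varepsilon)/(3\ln48)$, which suffices because $m_K$ is bounded. Here $2mT$ affine functions are used. q.e.d.

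Proposition I also applies at low accuracy.

**COROLLARY 1.** *Let $K\le2^m$ and $0<\varepsilon\le1$. Every $K$-method that minimizes all 1-Lipschitz convex functions over the Euclidean unit ball to accuracy $\varepsilon$ needs at least $c\min\{\varepsilon^{-2},m_K\}$ rounds in the worst case. For $\varepsilon\ge m_K^{-1/2}$, the serial subgradient method is therefore optimal among $K$-methods, within a constant factor.*

*Proof.* Let $\tau=\lfloor\min\{10^{-8}m_K,(49\varepsilon)^{-2}\}\rfloor$. If $\tau\ge1$, apply Proposition I with $J=1$, noting that $1/(48\sqrt\tau)>\varepsilon$. If $\tau=0$, the need for one round gives the bound. The projected subgradient method uses $O(\varepsilon^{-2})$ trials [17]. q.e.d.

## 7. Some implications

In the range covered by the theorem, $K$ processors improve on one by a factor of order $1+(\ln K)^2/m$. Thus no deterministic scheme that relies only on Lagrangian minimizations can obtain an unbounded worst-case speedup from polynomially many processors. This applies to deterministic bundle, cutting-plane and column-generation schemes, however elaborate their master problems.

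Randomization changes the picture. Take $\varepsilon=m^{-1/2}$ in Corollary 1. With polynomially many trials per round, every deterministic method needs $\Omega(m)$ rounds. The randomized method of [4], with an exact penalty for the ball as in [5, Lemma 2.3], needs only $m^{2/3}$ rounds up to logarithmic factors. Its use of randomness is therefore essential.

Finally, return to the comparison in [18]. A hard function $f(\lambda)=\max_j(\langle a_j,\lambda\rangle+b_j)$ equals $-H_o$ for the linear program
$$\text{minimize }-\sum_jb_jx_j\quad\text{subject to}\quad-\sum_jx_ja_j\le0,\quad x\text{ in the unit simplex}.$$
Restricting the multipliers to $G=[0,1]^m$ amounts to charging a unit price for violating each constraint. With that restriction, the geometric dual problem is
$$\text{minimize }\max_j(y_j+b_j)\quad\text{subject to}\quad y_j=\langle a_j,\lambda\rangle\ \text{ for all }j,\quad\lambda\in[0,1]^m .$$

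When $K$ and $1/\varepsilon$ are polynomial in $m$, this is an explicit linear program of polynomial size. With its data in hand, the deterministic barrier of Lee and Sidford [11] solves it in $\sqrt m$ Newton steps, up to logarithmic factors. A deterministic method that sees only the projection $H_o$, through Lagrangian minimizations, needs order $m\ln(1/\varepsilon)$ rounds on such programs in the worst case once $\varepsilon\le(2m)^{-3}$. Newton steps and rounds are different units of work, but the contrast gives a precise sense in which the projection has a cost.
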